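# The Compressibility of Finite-Variance Infinitely Divisible Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine from its Lévy–Khintchine data how compressible an infinitely divisible signal is, up to logarithmic factors. The signal has finite variance, takes values in an arbitrary separable Hilbert space, and is to be reproduced with mean-squared error $D$. We study a two-part scheme that quantizes the jumps one at a time and treats all that remains as if it were Gaussian. We prove that its rate always has the same growth exponent as Shannon's rate-distortion function. If the latter is $O(D^{-a})$ with $a>0$, then the scheme needs $O(D^{-a}\log(1/D)/\log\log(1/D))$ nats, and this factor cannot be improved. For pure-jump signals in the same regime, the factor disappears if one describes a subspace that nearly contains every jump, as greedy wavelet approximation does for compound Poisson processes. Finally, we compute the rate-distortion exponent of a superposition of random edges.

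## I. Introduction

### A. Sparse Models and Infinite Divisibility

Many probabilistic models of sparse signals are sums of randomly placed elementary objects. A compound Poisson process is a sum of steps. The sparse stochastic processes of Unser and Tafti [2] are sums of Green's functions, and the image models of Mumford and Gidas [3] are sums of random patterns. All of them are infinitely divisible. Their laws are specified by a Gaussian covariance and by a Lévy measure, which is the intensity of the objects. We call these objects *jumps*.

A principal reason for using such models is that they are compressible. This raises a basic question: given the Lévy measure, how many bits does the signal require, and which kind of representation attains this number?

### B. Gaussian and Poisson: Two Ways to Compress

A Gaussian signal is optimally compressed by the Karhunen–Loève transform followed by reverse water-filling [4], [5]. A compound Poisson process is compressed by listing its jumps [7].

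Aziznejad and Fageot [1] contrast these two extremes in the Haar basis. Their *greedy* scheme keeps the first $M$ nonzero coefficients. Its mean-squared error is of order $1/M$ for Brownian motion and decays super-polynomially for compound Poisson processes. In the latter case, the retained wavelets span a subspace that is cheap to describe and that nearly contains each individual step.

For a general Lévy measure, other mechanisms are conceivable. The jumps may overlap, and each may have infinitely many degrees of freedom. Very different lists of jumps may then have almost the same sum, and an optimal encoder need not identify any of them. We show that, at finite variance, this freedom is worth only logarithmic factors.

### C. Known Compressibility Results

The closest result is due to Aurzada and Dereich [6]. Under mild conditions, they determine the coding complexity of real-valued Lévy processes on an interval up to constant factors. Related bounds appear in [7] and [8]. Wavelet approximation rates of generalized Lévy processes are obtained in [9], and entropic measures of compressibility are studied in [10] and [11]. These analyses use time increments, path regularity, or a whitening operator. We do not know of a two-sided estimate for general infinitely divisible laws.

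Two results from other areas have a similar form. Cohen and Zakharov [12] show that the entropy of a sum of independent variables in $\mathbb F_2^n$ is nearly additive modulo a small subspace. Their dimension bound depends on the number of summands, whereas we need uniformity in that number and allow distortion. Bednorz and Martynek [13] prove Talagrand's conjecture that suprema of infinitely divisible processes are explained by a chaining part and a positive part. We use neither theorem.

### D. Contributions

Let $R(D)$ be the rate-distortion function of a finite-variance infinitely divisible signal.

Our first result is that a good code for the *sum* of the jumps can be converted into a subspace that nearly contains *each* jump. Its dimension and description length are controlled by $R$ (Theorem 1). In this sense, the principle behind the greedy scheme of [1] applies to every pure-jump signal of finite variance.

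Our main result compares $R(D)$ with the rate $R^{\rm GP}(D)$ of the *Gaussian–Poisson scheme* (Theorem 2). This rate is defined by a quantization problem for a single jump. The two functions agree up to logarithmic factors and an absolute constant in $D$. For power laws, we identify the worst-case loss up to a constant (Theorem 3). Table I summarizes the situation, with the new results in bold.

**Table I.** Cost of each scheme when $R(D)=O(D^{-a})$, $a>0$. All signals have finite variance.

| Signals | Scheme | Cost |
|---|---|---|
| Gaussian | Water-filling [4] | exactly $R(D)$ |
| Real Lévy processes | Exit times [6] | $O(D^{-a})$ |
| **Pure-jump infinitely divisible** | **Support** | $O(D^{-a})$ |
| **All infinitely divisible** | **Gaussian–Poisson** | $O\big(D^{-a}\frac{\log(1/D)}{\log\log(1/D)}\big)$, sharp |

As an illustration, we find the compressibility exponent of a model of overlapping edges (Theorem 4).

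### E. Outline

Section II fixes the setting and Section III defines the two schemes. The main results are stated in Section IV and applied in Section V. The proofs of the lemmas and theorems are in the appendices.

## II. Mathematical Preliminaries

Logarithms are natural. We write $H$ for entropy and $I$ for mutual information. The orthogonal projection onto a subspace $V$ is $P_V$, and $Q_V=\mathrm{Id}-P_V$. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

### A. Infinitely Divisible Signals

Let $\mathcal H$ be a real separable Hilbert space. A centered infinitely divisible signal of finite variance has the Lévy–Itô representation
$$
s=g+\int_{\mathcal H}x\,(N-\nu)(\mathrm dx). \tag{1}
$$
Here $g$ is a centered Gaussian vector with covariance $\Gamma$, and $N=\sum_i\delta_{x_i}$ is an independent Poisson measure with intensity $\nu$. We assume throughout that
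$$
0<T:=\mathbb E\|s\|^2=\operatorname{tr}\Gamma+\int\|x\|^2\,\nu(\mathrm dx)<\infty .
$$
The measure $\nu$ may be infinite and need not be symmetric. The signal is *pure-jump* if $\Gamma=0$. In [1], $\mathcal H=L_2([0,1])$ and the jumps are the functions $a\mathbb 1_{[\tau,1]}$.

Let $h(\lambda)$ be the entropy of a Poisson variable $n$ of mean $\lambda$. The function $h$ is increasing, and
$$
\lambda\log(\mathrm e/\lambda)\le h(\lambda)\le\lambda\log(1/p)+2p,\qquad 0<p\le 1/2. \tag{2}
$$
The first bound follows from $h(\lambda)=\lambda\log(\mathrm e/\lambda)+\mathbb E\log n!$. The second follows from the cross-entropy with the geometric law $(1-p)p^n$.

### B. The Rate-Distortion Function

For a square-integrable random vector $X$, let
$$
R_X(D)=\inf\{I(X;Z):\mathbb E\|X-Z\|^2\le D\},\qquad R:=R_s .
$$
This function is convex and nonincreasing. For a Gaussian vector whose covariance $\Sigma$ has eigenvalues $\mu_i$, it equals [4], [5]
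$$
G(\Sigma,D)=\tfrac12\sum_i\log_+(\mu_i/\vartheta),\qquad\text{where }\sum_i\min(\mu_i,\vartheta)=D,
$$
with $G=0$ if $D\ge\operatorname{tr}\Sigma$. Any $X$ with covariance $\Sigma$ satisfies $R_X(D)\le G(\Sigma,D)$ [5].

Lemma 1 collects the standard facts that we need. It is proved in Appendix A.

**Lemma 1.** *Let $X,X'$ be square-integrable.*

1. *$R_{X+X'}\big((\sqrt D+\sqrt{D'})^2\big)\le R_X(D)+R_{X'}(D')$.*
2. *If $X$ and $X'$ are independent, then $R_X\le R_{X+X'}$.*
3. *For $D>0$, some finitely-valued function $Z$ of $X$ satisfies $\mathbb E\|X-Z\|^2\le4D$ and $H(Z)\le C(1+R_X(D))$.*
4. *For $D>0$, some subspace $L$ satisfies $\dim L\le2G(\Sigma,D)$ and $\operatorname{tr}(Q_L\Sigma)\le\mathrm eD$.*
5. *Let $\{0\}=L_0\subset\dots\subset L_J$ be random finite-dimensional subspaces. Assume that $\mathbb E\operatorname{dist}(X,L_j)^2\le2^{J-j}t$ for $0\le j\le J$, and that $\mathbb E[\dim L_j-\dim L_{j-1}]\le n_j$. Then*
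$$
R_X(3t)\le I(X;L_1,\dots,L_J)+\sum_{j=1}^J(J-j+1)\,n_j .
$$

## III. Jump-Based Coding Schemes

### A. The Support Scheme

We first abstract the greedy approximation of [1].

**Definition 1.** Let $V$ be a random finite-dimensional subspace, jointly distributed with $N$. Set
$$
\operatorname{cost}(V)=I(N;V)+\mathbb E\dim V,\qquad \operatorname{err}(V)=\mathbb E\sum_i\operatorname{dist}(x_i,V)^2 .
$$
The *support rate* is $S(D)=\inf\{\operatorname{cost}(V):\operatorname{err}(V)\le D\}$.

The cost accounts for describing the subspace and for the number of retained coefficients. The error is summed jump by jump, so the scheme gains nothing from cancellation between jumps.

### B. The Gaussian–Poisson Scheme

The subspace $V$ is still chosen by looking at all the jumps together. In the second scheme, each jump is quantized without regard to the others.

**Definition 2.** A *jump quantizer* is a Borel map $q:\mathcal H\to\mathcal H$ with finitely many values and $\nu(q\ne0)<\infty$. Its Poisson entropy and residual covariance are
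$$
\mathcal P(q)=\sum_{c\ne0}h\big(\nu(q=c)\big),\qquad \Sigma_q=\Gamma+\int(x-q(x))\otimes(x-q(x))\,\nu(\mathrm dx).
$$
The *Gaussian–Poisson rate* is
$$
R^{\rm GP}(D)=\inf_q\big\{\mathcal P(q)+G(\Sigma_q,D)\big\}. \tag{3}
$$

The encoder reports how many jumps fall in each nonzero cell of $q$, and applies reverse water-filling to the remainder.

**Proposition 1.** *For every $D>0$, we have $R(D)\le R^{\rm GP}(D)$.*

Indeed, $\int q\,\mathrm d(N-\nu)$ is a function of independent Poisson counts of total entropy $\mathcal P(q)$. Its difference from $s$ has covariance $\Sigma_q$, so Lemma 1(1) applies.

## IV. Compressibility of Infinitely Divisible Signals

For $0<D\le T$, let $J=\lfloor\log_2(T/D)\rfloor$. We begin with the support scheme.

**Theorem 1.** *Let $s$ be a pure-jump infinitely divisible signal of finite variance. For $0<D\le T$,*
$$
S(CD)\le C\sum_{i=0}^J\big(1+R(2^iD)\big),\qquad R(24D)\le2\sum_{i=0}^J(i+1)\,S(2^iD).
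$$

The proof is in Appendix B. To state our main result, we set
$$
\bar R(D)=\sum_{i=0}^J(i+1)^2\big(1+R(2^iD)\big),\qquad \Lambda(u)=\frac{\log(u+16)}{\log\log(u+16)} .
$$
One always has $\bar R(D)\le(J+1)^3(1+R(D))$. If $R(D)=O(D^{-a})$ with $a>0$, then also $\bar R(D)=O(D^{-a})$.

**Theorem 2.** *There is an absolute constant $C$ such that, for every infinitely divisible signal of finite variance and every $0<D\le T$,*
$$
R(CD)\le R^{\rm GP}(CD)\le C\,\bar R(D)\,\Lambda\big(\bar R(D)\big).
$$

The proof is in Appendix C. We outline both arguments here.

For Theorem 1, we turn a code for the signal into a Lipschitz denoiser and multiply the jumps by independent continuous amplitudes. A denoiser that follows the sum must respond when a single amplitude changes. Its Jacobian is therefore large in the directions of the individual jumps. Stein's identity [14] bounds the trace of this Jacobian by the rate of the code, so its leading eigenspace is small. The geometric model for this argument is Terracini's lemma on the tangent spaces of secant varieties [19].

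For Theorem 2, we draw several independent copies of $V$, each conditioned on the presence of a given jump $x$. Outside one deterministic subspace, these copies nearly share only a few directions. We code $x$ in those directions. A matrix Chernoff bound shows that about $\Lambda(\bar R)$ copies suffice. We transmit them as an index in a shared random list, a device from channel simulation [15], [16].

**Corollary 1.** *Let $s$ be infinitely divisible with finite variance, let $a>0$, and let $D\to0$.*

1. *The ratios $\frac{\log(1+R(D))}{\log(1/D)}$ and $\frac{\log(1+R^{\rm GP}(D))}{\log(1/D)}$ have the same lower limit and the same upper limit.*
2. *If $R(D)=O(D^{-a})$, then $R^{\rm GP}(D)=O(D^{-a}\Lambda(1/D))$.*
3. *If $\Gamma=0$, then $R(D)=O(D^{-a})$ if and only if $S(D)=O(D^{-a})$.*

The first two items follow from Theorem 2 and the two bounds on $\bar R$. The third follows by summing the series in Theorem 1.

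The factor $\Lambda$ in the second item is necessary, as we prove in Appendix D.

**Theorem 3.** *For every $a>0$, there are a symmetric pure-jump signal of finite variance and a constant $c>0$ such that, for all small $D$,*
$$
R(D)\le c^{-1}D^{-a}\qquad\text{and}\qquad R^{\rm GP}(D)\ge c\,D^{-a}\Lambda(1/D).
$$

In this example, each jump consists of two pieces. The signal reveals which pieces occur, but a list of jumps must also say how they are paired.

## V. Illustration: Superpositions of Edges

We consider a random version of the boundary-fragment model [20]. Fix $\beta>1$ and a nonzero smooth function $0\le\psi\le1$ supported in $[0,1]$. Let
$$
f(u)=A+Bu+\sum_{j\ge0}2^{-j\beta}\sum_{k=0}^{2^j-1}\xi_{j,k}\,\psi(2^ju-k).
$$
Here $A,B$ are uniform on $[0,1]$, the $\xi_{j,k}$ are uniform signs, and all are independent. An *edge* is the image $\theta(u,v)=\mathbb 1_{v\le f(u)}$ in $\mathcal H=L_2([0,1]\times[-4,4])$.

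Fix $0<\alpha<2$. Let $\nu$ be the image of $a^{-1-\alpha}\mathbb 1_{(0,1]}(a)\,\mathrm da\otimes\mathrm{Law}(\theta)$ under $(a,\theta)\mapsto a\theta$, and let $\Gamma=0$. The signal (1) then consists of infinitely many overlapping edges with power-law contrasts.

**Theorem 4.** *For this signal, $R(D)=D^{-1/\kappa+o(1)}$ as $D\to0$, where*
$$
\kappa=\frac12+\Big(1-\frac1{2\beta}\Big)\min\Big(\frac2\alpha-1,\ \beta\Big).
$$

The proof is in Appendix E. By Corollary 1, it only requires estimates for one edge.

The optimal error at rate $r$ is thus $r^{-\kappa+o(1)}$. For $\alpha\le2/(1+\beta)$, we have $\kappa=\beta$, the exponent of a single edge. As $\alpha\to2$, $\kappa$ tends to the exponent $1/2$ of pixel averaging. For example, $\alpha=1$ and $\beta=2$ give $\kappa=5/4$.

## VI. Conclusion

For infinitely divisible signals of finite variance, listing jumps and linear transform coding together attain the rate-distortion function up to logarithmic factors and a constant factor in distortion. For power laws, the worst-case loss is of order $\log(1/D)/\log\log(1/D)$.

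Our construction is existential and does not give an efficient way to minimize (3). It also remains open whether the loss disappears when jumps may be split into several pieces, and what happens for non-Hilbertian distortions.

## Appendix A: Proof of Lemma 1

**Item 1.** Apply test channels for $X$ and $X'$ independently. Then $I(X,X';Z,Z')\le I(X;Z)+I(X';Z')$. Use $Z+Z'$ and the triangle inequality.

**Item 2.** Let $Z$ be the output of a test channel for $X+X'$. Then $I(X;Z\mid X')\le I(X+X';Z)$. Given $X'$, the vector $Z-X'$ is a reproduction of $X$, whose law is unchanged. Average over $X'$ and use the convexity of $R_X$, as in [6, Proposition 3.2].

**Item 3.** Take $Z_0$ with distortion at most $D$ and $I:=I(X;Z_0)\le R_X(D)+1$. The strong functional representation lemma [15] realizes $Z_0$ as a function of $X$ and an independent variable $U$. In bits, it gives $H(Z_0\mid U)\le I+\log_2(I+1)+4$.

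By Markov's inequality, for some value of $U$ both the entropy and the distortion are at most three times their means. Fix that value and replace all but finitely many reproduction points by $0$. This does not increase the entropy. It adds at most $D$ to the distortion if enough points are kept.

**Item 4.** If $D\ge\operatorname{tr}\Sigma$, take $L=\{0\}$. Otherwise, let $L$ be spanned by the eigenvectors with $\mu_i>\mathrm e\vartheta$. Each contributes at least $1/2$ to $G$. The other eigenvalues satisfy $\mu_i\le\mathrm e\min(\mu_i,\vartheta)$.

**Item 5.** Omit the indices with $n_j=0$. To the component of $X$ in $L_j\ominus L_{j-1}$, add white Gaussian noise in that space with variance $2^{j-J}t/n_j$ per coordinate. The sum of the noisy components has distortion at most $t+2t$.

The $j$th component has mean energy at most $2^{J-j+1}t$. Apply the Gaussian capacity bound conditionally on the subspaces. The function $(m,e)\mapsto m\log(1+e/m)$ is concave and increasing in both variables. Hence this component carries conditional information at most
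$$
\tfrac12n_j\log\big(1+2\cdot4^{J-j}\big)\le(J-j+1)\,n_j .
$$
The chain rule concludes the proof. ∎

## Appendix B: Proof of Theorem 1

Put $D_j=2^{J-j}D$ for $0\le j\le J$, so that $T\le2D_0$. Steps 1 to 3 do not require $\Gamma=0$ and are reused in Appendix C.

**Step 1: Reduction to finitely many jumps.** Simple functions are dense in $L_2(\nu;\mathcal H)$. Hence some jump quantizer $\pi$ satisfies $\int\|x-\pi(x)\|^2\mathrm d\nu\le D$. Replacing its nonzero values by the centroids of their cells, we also get $\int\|\pi\|^2\mathrm d\nu\le T$.

Let $\mathcal X$ be the set of nonzero values $x$ with $\lambda_x:=\nu(\pi=x)>0$, and let $N_x=N(\pi=x)$. The *finite model* is
$$
s'=\sum_{x\in\mathcal X}(N_x-\lambda_x)\,x .
$$
It lives in a Euclidean space $\mathbb R^n$. Within this model, $N$ means $(N_x)_{x\in\mathcal X}$ and the $x_i$ are its jumps, listed with multiplicity. Lemma 1(1) and 1(2) give $R_{s'}(4t)\le R(t)$ for $t\ge D$.

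Let $X^\circ=\sum_i\varepsilon_ix_i$, with independent uniform signs $\varepsilon_i$. Splitting $N$ according to the signs gives independent, identically distributed compensated sums $X^\pm$. They satisfy $s'=X^++X^-$ and $X^\circ=X^+-X^-$. Thus $R_{X^\circ}(16t)\le2R(t)$.

By Lemma 1(3), for each $t\ge D$ there is a finitely-valued function $Z$ of $X^\circ$ with
$$
\mathbb E\|X^\circ-Z\|^2\le64t,\qquad H(Z)\le H_t:=C(1+R(t)). \tag{4}
$$

**Step 2: From a code to a subspace.**

**Lemma 2.** *In the finite model, let $t\ge D$ and let $V$ satisfy $\tau:=\operatorname{err}(V)\ge256t$. Then there is a random subspace $V^+$ with*
$$
\operatorname{err}(V^+)\le\tfrac{31}{32}\tau,\qquad \operatorname{cost}(V^+)\le\operatorname{cost}(V)+CH_t .
$$

*Proof.* Write $Q=Q_V$ and $\sigma^2=\tau/(256H_t)$. Given $(N,V)$, draw independently the signs $\varepsilon_i$, uniform variables $u_i'$ on $[-1,1]$, and a standard Gaussian vector $W\in\mathbb R^n$. The variables $u_i=(\varepsilon_i+u_i')/2$ are independent and uniform on $[-1,1]$. Put
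$$
U=\sum_iu_iQx_i,\qquad Y=U+\sigma W .
$$
Then $\mathbb E\|U\|^2=\tau/3$, $\mathbb E\|QX^\circ\|^2=\tau$, and $\mathbb E[U\mid N,V,\varepsilon]=QX^\circ/2$.

*The denoiser.* Take $Z$ from (4), with probabilities $p_z>0$. Set
$$
c_z=\tfrac14Qz,\qquad b_z=\tfrac12\|c_z\|^2+4\sigma^2\log(1/p_z).
$$
Let $\varphi(a)$ be the minimum of $\sum w_zb_z$ over the probability vectors $w$ with $\sum w_zc_z=a$, and let $\varphi(a)=+\infty$ if there is none. This is a closed convex function. Define
$$
\Pi(y)=\arg\max_a\big\{\langle y,a\rangle-\tfrac12\|a\|^2-\varphi(a)\big\}.
$$
As a proximal map, $\Pi$ is $1$-Lipschitz and is the gradient of a convex function [18]. It is bounded, takes values in $V^\perp$, and is random only through $V$.

Its Jacobian $K=\nabla\Pi(Y)$ therefore exists almost surely, is symmetric, and satisfies $0\preceq K\preceq Q$. Gaussian integration by parts gives $\mathbb E\langle W,\Pi(Y)\rangle=\sigma\,\mathbb E\operatorname{tr}K$.

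*The trace of $K$.* For every $a$,
$$
2\sigma\langle W,a\rangle-\varphi(a)\le\max_z\{2\sigma\langle W,c_z\rangle-b_z\}\le4\sigma^2\log\sum_zp_z\exp\Big(\frac{\langle W,c_z\rangle}{2\sigma}-\frac{\|c_z\|^2}{8\sigma^2}\Big).
$$
The last sum has mean one given $V$. Jensen's inequality yields
$$
\mathbb E\varphi(\Pi(Y))\ge2\sigma^2\,\mathbb E\operatorname{tr}K. \tag{5}
$$
Next, compare the maximizer $\Pi=\Pi(Y)$ with the candidate $c_Z$, for which $\varphi(c_Z)\le b_Z$:
$$
\begin{aligned}
\mathbb E\big[\langle Y,\Pi\rangle-\tfrac12\|\Pi\|^2-\varphi(\Pi)\big]
&\ge\mathbb E\big[\tfrac12\langle QX^\circ,c_Z\rangle-\|c_Z\|^2\big]-4\sigma^2H(Z)\\
&=\tfrac1{16}\big(\tau-\mathbb E\|Q(X^\circ-Z)\|^2\big)-4\sigma^2H(Z)\\
&\ge\tfrac{3}{64}\tau-\tfrac1{64}\tau .
\end{aligned}
$$
Together with (5), this gives
$$
\mathbb E\langle U,\Pi\rangle-\tfrac12\mathbb E\|\Pi\|^2-\sigma^2\,\mathbb E\operatorname{tr}K\ge\tau/32 .
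$$
Since $\langle U,\Pi\rangle-\frac12\|\Pi\|^2\le\frac12\|U\|^2$, we conclude that
$$
\mathbb E\langle U,\Pi\rangle\ge\frac\tau{32},\qquad \mathbb E\operatorname{tr}K\le\frac{\tau}{6\sigma^2}\le43H_t. \tag{6}
$$

*The individual jumps.* A uniform variable $u$ on $[-1,1]$ satisfies $\mathbb E[uF(u)]=\frac12\mathbb E[(1-u^2)F'(u)]$ for smooth $F$. Given $(N,V)$, apply this in each $u_i$ to the smooth map $U\mapsto\mathbb E_W\Pi(U+\sigma W)$. We obtain
$$
\mathbb E\langle U,\Pi\rangle=\tfrac12\,\mathbb E\sum_i(1-u_i^2)\langle x_i,Kx_i\rangle .
$$
By (6), $\mathbb E\sum_i\langle x_i,Kx_i\rangle\ge\tau/16$.

Let $V'\subset V^\perp$ be spanned by the eigenvectors of $K$ with eigenvalue above $1/32$. Since $K\preceq Q/32+P_{V'}$, we have $\mathbb E\sum_i\|P_{V'}x_i\|^2\ge\tau/32$. Thus $V^+=V\oplus V'$ has the required error.

Finally, $\mathbb E\dim V'\le32\cdot43H_t$. As $V^+$ is a function of $(V,Y)$,
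$$
I(N;V^+)\le I(N;V)+I(U;Y\mid V)\le I(N;V)+\frac{\mathbb E\|U\|^2}{2\sigma^2}\le I(N;V)+43H_t .
$$
This proves the lemma. ∎

**Step 3: Iteration.** Start from $V_0=\{0\}$, whose error is at most $256D_0$. Since $(31/32)^{22}<1/2$, at most $22$ applications of Lemma 2 with $t=D_j$ reduce the error bound from $256D_{j-1}$ to $256D_j$. This yields subspaces $V_0,\dots,V_J$ in the finite model with
$$
\operatorname{err}(V_j)\le256D_j,\qquad \operatorname{cost}(V_j)\le\rho_j:=C\sum_{i\le j}\big(1+R(D_i)\big), \tag{7}
$$
where we take $C\ge1$.

In the original model, generate $V_J$ from the counts $(N_x)$. Its cost is unchanged, and its error is at most $2\cdot256D+2D$. This proves the first inequality.

**Step 4: The converse.** We work in the original model, with $\Gamma=0$. For $1\le j\le J$, take any $V_j$ with $\operatorname{err}(V_j)\le D_j$, and make these subspaces conditionally independent given $N$. Let $L_j=V_1+\dots+V_j$, and let $X^\circ=\sum_i\varepsilon_ix_i$ with fresh signs. This series converges in mean square, and
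$$
\mathbb E\operatorname{dist}(X^\circ,L_j)^2=\operatorname{err}(L_j)\le2D_j\quad(0\le j\le J),
$$
$$
I(X^\circ;L_1,\dots,L_J)\le\sum_jI(N;V_j).
$$
Lemma 1(5) with $t=2D$ gives $R_{X^\circ}(6D)\le\sum_j(J-j+1)\operatorname{cost}(V_j)$.

As in Step 1, $X^\circ=X^+-X^-$ and $s=X^++X^-$. Therefore
$$
R(24D)\le2R_{X^+}(6D)\le2R_{X^\circ}(6D).
$$
Optimizing the $V_j$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

The first inequality is Proposition 1. For the second, we use the matrix Chernoff bound [17, Theorem 1.1] in the following form. Let $M_i$ be independent symmetric $m\times m$ matrices with $0\preceq M_i\preceq\mathrm{Id}$ and $\|\sum_i\mathbb EM_i\|\le\mu$. Then
$$
\mathbb P\Big(\Big\|\sum_iM_i\Big\|\ge a\Big)\le m\,(\mathrm e\mu/a)^a,\qquad a\ge\mu. \tag{8}
$$

The next lemma halves the error of a jump-by-jump approximation in the finite model. By a *sub-probability* we mean a countably supported nonnegative function of total mass at most one.

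**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $t>0$ and $\rho\ge1$, and let $\ell\ge C_0\Lambda(\rho)$ be an integer. Let $V$ satisfy $\operatorname{cost}(V)\le\rho$ and $\operatorname{err}(V)\le10^{-4}t$. Let $L$ be a deterministic subspace, let $\mathcal A\subset\mathcal X$ have mass $k=\sum_{\mathcal A}\lambda_x$, and let $(y_x)$ vanish outside $\mathcal A$ and satisfy*
$$
\sum_x\lambda_x\operatorname{dist}(x-y_x,L)^2\le t .
$$
*Then there are a subspace $L'\supset L$, a set $\mathcal A'\supset\mathcal A$ of mass $k'$, vectors $(z_x)$ vanishing outside $\mathcal A'$, and sub-probabilities $p(\cdot\mid y)$ such that*
$$
\dim L'\le\dim L+\ell\rho,\qquad k'\le k+100\rho,
$$
$$
\sum_{x\in\mathcal A'}\lambda_x\log\frac1{p(z_x\mid y_x)}\le C(\ell\rho+k),\qquad \sum_x\lambda_x\operatorname{dist}(x-y_x-z_x,L')^2\le\frac t2 .
$$

*Proof.* Write $Q=Q_L$ and $r_x=Q(x-y_x)$. Replace $V$ by $QV$. This does not increase the cost, and $\mathbb E\sum_xN_x\operatorname{dist}(Qx,V)^2\le10^{-4}t$. We take $C_0$ large enough that $\ell\ge128$.

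**Step 1: The subspace seen from one jump.** Let $\mathbb P_0$ be the law of $V$. Let $\mathbb P_x$ be its Palm law, which has density $w_x(V)=\mathbb E[N_x\mid V]/\lambda_x$ with respect to $\mathbb P_0$. Put $A=\mathbb EP_V$ and $A_x=\mathbb E_xP_V$, and define
$$
d_x=\mathrm{KL}(\mathbb P_x\|\mathbb P_0),\qquad e_x=\|A_x-A\|_{\rm HS}^2,\qquad \delta_x=\mathbb E_x\operatorname{dist}(Qx,V)^2 .
$$
We claim that
$$
\sum_x\lambda_xd_x\le\rho,\qquad \sum_x\lambda_xe_x\le\rho,\qquad \sum_x\lambda_x\delta_x\le10^{-4}t. \tag{9}
$$

A law on $\mathbb N$ with mean $\lambda w$ has divergence at least $\lambda(w\log w-w+1)$ from the Poisson law of mean $\lambda$. This is the Donsker–Varadhan inequality for linear test functions. Hence $I(N_x;V)\ge\lambda_xd_x$. The $N_x$ are independent, so $\sum_xI(N_x;V)\le I(N;V)$. This proves the first bound.

The variables $\zeta_x=(N_x-\lambda_x)/\sqrt{\lambda_x}$ are orthonormal, and $\mathbb E[\zeta_xP_V]=\sqrt{\lambda_x}(A_x-A)$. Bessel's inequality gives $\sum_x\lambda_xe_x\le\mathbb E\|P_V\|^2_{\rm HS}=\mathbb E\dim V$. This proves the second bound. The third restates the assumption on the error.

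**Step 2: The common subspace.** Let $\eta=\ell^{-1/2}$. Form $L'$ by adding to $L$ the eigenvectors of $A$ with eigenvalue above $\eta$. There are at most $\rho/\eta\le\ell\rho$ of them. With $Q'=Q_{L'}$, we have $\|Q'A\|\le\eta$.

Put $\mathcal A'=\mathcal A\cup\{x:e_x>1/100\}$, so that $k'\le k+100\rho$ by (9). For $x\notin\mathcal A'$, we have $r_x=Qx$ and $\|r_x-A_xr_x\|\le\sqrt{\delta_x}$. Therefore
$$
\|Q'r_x\|\le(\eta+\sqrt{e_x})\|r_x\|+\sqrt{\delta_x}\le\tfrac15\|r_x\|+\sqrt{\delta_x}. \tag{10}
$$

**Step 3: A small subspace for each remaining jump.** Consider a vector $y$ and a tuple $\mathbf V=(V^1,\dots,V^{\ell+2})$ of subspaces of $L^\perp$. Let $P_i$ be the projection onto $V^i+\operatorname{span}(Qy)$. It is the sum of $P_{V^i}$ and a projection of rank at most one. Define three subspaces:

- $F_1$ is spanned by the eigenvectors of $P_{\ell+1}P_{\ell+2}P_{\ell+1}$ with eigenvalue above $1/2$;
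- $F=Q'F_1$;
- $E=E(\mathbf V,y)$ is spanned by the eigenvectors of $M=\ell^{-1}\sum_{i\le\ell}P_FP_iP_F$ with eigenvalue above $1/25$.

Fix $x\in\mathcal A'$, take $y=y_x$, and draw $\mathbf V$ from $\mathbb P_x^{\otimes(\ell+2)}$. We show that, with probability at least $1/2$,
$$
\|Q'r_x-P_Er_x\|\le\tfrac15\|r_x\|+28\sqrt{\delta_x}\qquad\text{and}\qquad\dim E\le\ell e_x+50. \tag{11}
$$

*The error.* Write $r=r_x$ and $\gamma_i=\|r-P_ir\|$. Then $\gamma_i\le\operatorname{dist}(Qx,V^i)$, so $\mathbb E\gamma_i\le\sqrt{\delta_x}$. For $v=P_{\ell+1}r$, the definition of $F_1$ gives
$$
\tfrac12\operatorname{dist}(v,F_1)^2\le\|v-P_{\ell+2}v\|^2\le(\gamma_{\ell+1}+\gamma_{\ell+2})^2 .
$$
Consequently, $\operatorname{dist}(Q'r,F)\le\operatorname{dist}(r,F_1)\le3(\gamma_{\ell+1}+\gamma_{\ell+2})$.

Let $v'$ be the projection of $r$ onto $F\ominus E$. Then $\ell^{-1}\sum_{i\le\ell}\|P_iv'\|^2\le\|v'\|^2/25$, and hence
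$$
\|v'\|^2=\frac1\ell\sum_{i\le\ell}\big(\langle P_iv',r\rangle+\langle v',r-P_ir\rangle\big)\le\|v'\|\Big(\frac{\|r\|}5+\frac1\ell\sum_{i\le\ell}\gamma_i\Big).
$$
Since $Q'r-P_Er=(Q'r-P_FQ'r)+v'$, its norm is at most $\|r\|/5$ plus a nonnegative variable of mean at most $7\sqrt{\delta_x}$. The first part of (11) thus fails with probability at most $1/4$.

*The dimension.* We have
$$
\dim F\le2\operatorname{tr}(P_{\ell+1}P_{\ell+2})\le2\operatorname{tr}(P_{V^{\ell+1}}P_{V^{\ell+2}})+4 .
$$
Since $\|A\|_{\rm HS}^2\le\operatorname{tr}A\le\rho$, it follows that $\mathbb E\dim F\le2\|A_x\|^2_{\rm HS}+4\le8(\rho+e_x)$. With probability at least $7/8$, we thus have $\dim F\le64(\rho+e_x)$. Condition on such an outcome of $(V^{\ell+1},V^{\ell+2})$.

If $e_x\ge\rho$, then $\dim E\le128e_x\le\ell e_x$, as required. Otherwise, $\dim F\le128\rho$. Because $P_FAP_F\preceq\eta\,\mathrm{Id}$, Weyl's inequality shows that $P_FA_xP_F$ has at most $e_x/\eta^2=\ell e_x$ eigenvalues above $2\eta$. Let $F_0\subset F$ be spanned by its other eigenvectors in $F$. By (8),
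$$
\mathbb P\Big(\Big\|\sum_{i\le\ell}P_{F_0}P_{V^i}P_{F_0}\Big\|\ge\frac\ell{50}\Big)\le128\rho\Big(\frac{100\,\mathrm e}{\sqrt\ell}\Big)^{\ell/50}\le\frac18 .
$$
The last inequality holds for $\ell\ge C_0\Lambda(\rho)$ if $C_0$ is large.

Outside this event, $\ell^{-1}\sum_{i\le\ell}P_FP_{V^i}P_F$ has at most $\ell e_x$ eigenvalues above $1/50$. The matrix $M$ exceeds it by a positive semidefinite matrix of trace at most one, which has at most $50$ such eigenvalues. Weyl's inequality gives $\dim E\le\ell e_x+50$. This proves (11).

**Step 4: Describing the subspace.** Let $\pi_x$ be the probability of (11) when $\mathbf V$ is drawn from $\mathbb P_0^{\otimes(\ell+2)}$ instead. The data-processing inequality for this event gives
$$
\tfrac12\log(1/\pi_x)\le(\ell+2)d_x+\log2 .
$$
Draw an infinite list of independent tuples from $\mathbb P_0^{\otimes(\ell+2)}$. Let $n_x$ be the index of the first one that satisfies (11) for $x$. Then $\mathbb E\log n_x\le\log(1/\pi_x)$. By (9), we can fix a list for which
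$$
\sum_{x\in\mathcal A'}\lambda_x\log n_x\le2(\ell+2)\rho+2k'. \tag{12}
$$
The resulting subspace $E_x$ is determined by $(n_x,y_x)$. Moreover, $\sum_{\mathcal A'}\lambda_x\dim E_x\le m:=\ell\rho+50k'$.

**Step 5: Describing the coordinates.** For each pair $(n,y)$, fix an orthonormal basis of the corresponding subspace. Obtain $z_x$ by rounding the coordinates of $P_{E_x}r_x$ toward zero to multiples $\Delta a_{x,i}$ of $\Delta=\sqrt{t/(25m)}$. Then
$$
\sum_{\mathcal A'}\lambda_x\|P_{E_x}r_x-z_x\|^2\le\frac t{25},\qquad \sum_{\mathcal A'}\lambda_x\sum_ia_{x,i}^2\le\frac t{\Delta^2}=25m. \tag{13}
$$

Given $y$, assign to an index $n$ and integer coordinates $(a_i)$ the weight $\frac1{2n^2}\prod_i\frac12\mathrm e^{-a_i^2}$. These weights sum to at most one. Let $p(z\mid y)$ be the total weight of the descriptions of $z$. The required bound on $p$ follows from (12) and (13).

Finally, $\operatorname{dist}(x-y_x-z_x,L')=\|Q'r_x-z_x\|$. By (9), (10), (11), (13) and Minkowski's inequality,
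$$
\Big(\sum_x\lambda_x\|Q'r_x-z_x\|^2\Big)^{1/2}\le\Big(\frac15+\frac{28}{100}+\frac15\Big)\sqrt t<\sqrt{t/2}.
$$
This proves the lemma. ∎

**Proof of the theorem.** Put $t_j=256\cdot10^4D_j$ and $\ell=\lceil C_0\Lambda(\rho_J)\rceil$. Start from $L_0=\{0\}$, $\mathcal A_0=\emptyset$ and $y^0=0$. For $j=1,\dots,J$, apply Lemma 3 with $t=t_{j-1}$, $\rho=\rho_j$, and the subspace $V_{j-1}$ of (7).

This produces $L_j$, $\mathcal A_j$, $z^j$, $p_j$ and $y^j=y^{j-1}+z^j$. The error at stage $j$ is at most $t_j$, and $\mathcal A_j$ has mass $k_j\le100\sum_{i\le j}\rho_i$. By (7),
$$
\sum_{j=1}^J(J-j+1)\rho_j\le C\bar R(D),\qquad \ell\le C\Lambda(\bar R(D)). \tag{14}
$$

*The Poisson part.* If $x\in\mathcal A_J$ first belongs to $\mathcal A_j$ at $j=j_0$, give it the label $\omega=(j_0,z^{j_0}_x,\dots,z_x^J)$. The label determines every $y_x^j$. The weights
$$
p(\omega)=\prod_{j=j_0}^J\tfrac12\,p_j(z_x^j\mid y_x^{j-1})
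$$
are at most $1/2$, and their sum over all labels is at most one.

Partition the original space $\mathcal H$ according to the label of $\pi(x)$. Let $q$ be the $\nu$-centroid on each labelled cell, and let $q=0$ elsewhere. Merging or discarding Poisson counts does not increase their entropy. Hence (2), Lemma 3 and (14) give
$$
\mathcal P(q)\le2+C\sum_{j=1}^J(\ell\rho_j+k_j)\le C\ell\bar R(D).
$$

*The Gaussian part.* Set $y^j_{\pi(x)}=0$ when $\pi(x)\notin\mathcal X$. The map $x\mapsto y^j_{\pi(x)}$ is constant on each labelled cell and vanishes elsewhere. Centroids minimize the squared error after any fixed projection. Thus, for all $0\le j\le J$,
$$
\int\operatorname{dist}(x-q(x),L_j)^2\,\mathrm d\nu\le\int\operatorname{dist}(x-y^j_{\pi(x)},L_j)^2\,\mathrm d\nu\le2D+2t_j\le3t_j .
$$
Apply Lemma 1(5) to a centered Gaussian vector with covariance $\Sigma_q-\Gamma$, using the deterministic subspaces $L_j$ and $n_j=\ell\rho_j$. By (14), $G(\Sigma_q-\Gamma,9t_J)\le C\ell\bar R(D)$.

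Moreover, $G(\Gamma,D)=R_g(D)\le R(D)$ by Lemma 1(2). Lemma 1(1) now gives $G(\Sigma_q,CD)\le C\ell\bar R(D)$. Adding the two parts proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Constants may here depend on $a$. For $n=16,32,64,\dots$, put
$$
k_n=\frac n{\log n},\qquad B_n=k_n\log\log n,\qquad T_n=B_n^{-1/a},\qquad \sigma_n^2=\frac{T_n}{2k_n}.
$$
Let $\mathcal H=\bigoplus_n(\mathbb R^n\oplus\mathbb R^n)$. On block $n$, let $\nu$ spread the mass $k_n$ uniformly over the $4n^2$ atoms $\sigma_n(\pm\mathbf e_i,\pm\mathbf e_l)$. This block has variance $T_n$. Since $B_{2n}/B_n\to2$, the total variance is finite.

**Upper bound on $R$.** For each of the $2n$ coordinates and each sign, count the jumps that use this signed coordinate. These $4n$ counts determine block $n$ of the signal, and each is Poisson with mean $1/(2\log n)$. By (2), the block has entropy at most $CB_n$.

Transmit the blocks up to $n$ exactly and drop the others. This gives $R(CT_n)\le CB_n$, and hence $R(D)=O(D^{-a})$.

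**Lower bound on $R^{\rm GP}$.** Let $\epsilon=10^{-3}$, and suppose that $\mathcal P(q)+G(\Sigma_q,\epsilon T_n)\le\epsilon n$. Take $L$ from Lemma 1(4). A uniformly chosen atom $x$ of block $n$ has covariance $\sigma_n^2\mathrm{Id}/n$ on that block. Therefore
$$
\mathbb E\|P_Lx\|^2\le2\epsilon\sigma_n^2,\qquad \mathbb E\|Q_L(x-q(x))\|^2\le2\mathrm e\epsilon\sigma_n^2 .
$$
By Markov's inequality, both norms are at most $\sigma_n/4$ for more than half of the atoms.

Two such atoms with the same value of $q$ are within distance $\sigma_n$. Distinct atoms are at distance at least $\sqrt2\sigma_n$. Hence $q$ has at least $2n^2$ nonzero values whose cells have mass at least $k_n/(4n^2)$. By (2) and the monotonicity of $h$,
$$
\mathcal P(q)\ge\frac{k_n}2\log\frac{4n^2}{k_n}\ge\frac n2,
$$
which is a contradiction. Thus
$$
R^{\rm GP}(\epsilon T_n)\ge\epsilon n=\epsilon\,T_n^{-a}\,\frac{\log n}{\log\log n}.
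$$
The ratios $T_n/T_{2n}$ are bounded and $\log(1/T_n)\sim a^{-1}\log n$. Monotonicity in $D$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Constants may here depend on $\alpha$, $\beta$ and $\psi$. By Corollary 1, it suffices to find the exponent of $R^{\rm GP}$.

Class $i\ge0$ consists of the jumps with contrast in $(2^{-i-1},2^{-i}]$. Its mass is of order $k_i=2^{i\alpha}$, and its energy is of order $k_i^{1-2/\alpha}$. For large $r$, put $k_*=r^{1-1/(2\beta)}$. Evaluating at the two ends of the range gives
$$
\max_{k_i\le k_*}k_i^{1-2/\alpha}(r/k_i)^{-\beta}\asymp r^{-\kappa}. \tag{15}
$$

**Upper bound.** In each class with $k_i\le k_*$, keep the signs $\xi_{j,k}$ with $2^j\le r/k_i$. Round the logarithm of the contrast, $A$ and $B$ to precision $r^{-\beta}$. This uses $\exp(O(r/k_i))$ codewords, and the relative squared error is $O((r/k_i)^{-\beta})$. Set $q=0$ on the other classes.

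By (2), $\mathcal P(q)=O(r\log r)$. By (15), the quantized classes leave an error $O(r^{-\kappa}\log r)$.

Let $L$ consist of the images that are constant on the cells of a $\lceil\sqrt r\rceil\times\lceil\sqrt r\rceil$ grid. The curves $f$ are uniformly Lipschitz, so $\operatorname{dist}(\theta,L)^2=O(r^{-1/2})$. Outside $L$, the other classes thus have energy $O(k_*^{1-2/\alpha}r^{-1/2})=O(r^{-\kappa})$.

Apply Lemma 1(5) with $O(\log r)$ subspaces all equal to $L$. We obtain $R^{\rm GP}(Cr^{-\kappa}\log r)\le Cr\log r$.

**A single edge.** Let $j\ge0$ and $\delta=2^{-j\beta}$. We claim that, for every finite-dimensional subspace $L$ and every finitely-valued $Z$,
$$
\mathbb E\operatorname{dist}(\theta-Z,L)^2\ge\delta\big(c-C\delta^2\dim L-C2^{-j}H(Z)\big). \tag{16}
$$

Let $\mathcal C$ collect all the variables defining $f$ except the signs $\xi_k=\xi_{j,k}$ of level $j$. Let $f_0$ be $f$ without that level. Then $\theta=\theta_0+\sum_k\xi_k\Delta_k$, where $\theta_0$ depends only on $\mathcal C$ and
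$$
\Delta_k(u,v)=\tfrac12\,\mathbb 1_{|v-f_0(u)|<\delta\psi(2^ju-k)} .
$$
The $\Delta_k$ occupy disjoint ranges of $u$, and $\|\Delta_k\|^2=c_\psi\delta2^{-j}$ with $c_\psi=\frac12\int\psi$.

Let $m_k=\mathbb E[\xi_k\mid Z,\mathcal C]$. Pinsker's inequality and the independence of the signs give $\sum_k\mathbb Em_k^2\le2H(Z)$. The conditional mean given $(Z,\mathcal C)$ is the best estimator, so
$$
\begin{aligned}
\mathbb E\|Q_L(\theta-Z)\|^2&\ge\sum_k\mathbb E\|Q_L\Delta_k\|^2-\mathbb E\Big\|\sum_km_k\Delta_k\Big\|^2\\
&\ge c_\psi\delta-\sum_k\mathbb E\|P_L\Delta_k\|^2-2c_\psi\delta2^{-j}H(Z).
\end{aligned} \tag{17}
$$

Extend all images by zero and take the unitary Fourier transform in $v$. Then $\widehat\Delta_k=\mathrm e^{-\mathrm i\omega(A+Bu)}\chi_k(u,\omega)$, where $\chi_k$ does not depend on $(A,B)$ and $|\chi_k|\le\delta$. Split $\Delta_k$ at the frequency $\omega_0=c_\psi/(8\delta)$. The low parts satisfy $\sum_k\|\Delta_k^{\rm low}\|^2\le2\omega_0\delta^2=c_\psi\delta/4$.

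For the high parts and a unit vector $\phi$, extend the integrals over $A$ and $B$ to $\mathbb R$. Plancherel's identity, first in $A$ and then in $B$, gives
$$
\sum_k\mathbb E|\langle\Delta_k^{\rm high},\phi\rangle|^2\le4\pi^2\delta^2\int_{|\omega|>\omega_0}\int_0^1\frac{|\widehat\phi(u,\omega)|^2}{|\omega|}\,\mathrm du\,\mathrm d\omega\le C\delta^3 .
$$
Summing over an orthonormal basis of $L$, we get $\sum_k\mathbb E\|P_L\Delta_k\|^2\le c_\psi\delta/2+C\delta^3\dim L$. With (17), this proves (16).

**Lower bound.** Suppose that $\mathcal P(q)+G(\Sigma_q,D)\le r$ with $r$ large. Lemma 1(4) gives $L$ with $\dim L\le2r$ and $\int\operatorname{dist}(x-q(x),L)^2\mathrm d\nu\le\mathrm eD$.

Fix a class with $k_i\le k_*$. Let $\mu\asymp k_i$ be its mass, and draw $x=a\theta$ from its normalized intensity. By the lower bound in (2) and the monotonicity of $h$,
$$
H(q(x))\le r/\mu+\log_+\mu+1\le Cr/k_i .
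$$
Apply (16) to $Z=q(a\theta)/a$ for each $a$, and average using $H(q(x)\mid a)\le H(q(x))$.

Choose the least $j$ with $2^j\ge C_1r/k_i$. Then $\delta^2r\le C_1^{-2\beta}$ and $2^{-j}H(q(x))\le C/C_1$. For a large constant $C_1$, the averaged bracket in (16) is at least $c/2$. This class therefore forces
$$
D\ge c'\,k_i^{1-2/\alpha}(r/k_i)^{-\beta}.
$$
By (15), $D\ge c''r^{-\kappa}$. Hence $R^{\rm GP}(D)\ge c\,D^{-1/\kappa}$ for small $D$, which completes the proof. ∎
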